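# The Trade-off Between Passes and Matrix-Vector Products in the Regularization of Moderately and Mildly Ill-Posed Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large linear discrete ill-posed problem with white noise can be regularized by a Krylov solver, which makes many passes over the matrix $A$ with one vector each, or by a randomized SVD, which makes a few passes with many vectors. We determine, up to constant factors, what any adaptive randomized algorithm can achieve with $N$ products by $A$ and $A^T$ arranged in $p$ passes, where $2\le p\le N$.

Suppose that the singular values are of order $j^{-\alpha}$ with $\alpha>1/2$, that the true solution is $(A^TA)^{\mu/2}w$ with $\|w\|\le1$, and that $\alpha$, $\mu$ and the noise level are known. We prove that the least possible root mean square error, in the worst case over such problems of all sizes, has the exact order
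$$k_0^{-\alpha\mu}+(pN^{\alpha})^{-\mu}+N^{-\alpha p}.$$
Here $k_0$ is the transition point of the truncated SVD (TSVD) method, and the first term is the TSVD error. For each fixed $p$, the truncated randomized SVD attains this order without any gap in the singular values. For growing $p$, a preconditioned continuation method attains it. In Hansen's discrete Picard model, we also show that a sketch of size proportional to $k_0$ comes, with high probability, within any prescribed factor greater than one of the best TSVD error when $p$ exceeds the smoothness of the solution. When $p$ is below the smoothness, no algorithm with $O(k_0)$ products stays within a constant factor on all large problems.

## 1. Introduction and Preliminaries

We study the linear discrete ill-posed problem
$$\min_x\|Ax-b\|,\qquad b=Ax_{true}+e,\qquad A\in\mathbb R^{m\times n},\tag{1.1}$$
where $\|\cdot\|$ is the 2-norm and $e$ is Gaussian with mean zero and covariance $\eta^2I$, $0\le\eta\le1$. Let $A=U\Sigma V^T$ be the compact SVD, with singular triplets $(\sigma_j,u_j,v_j)$ and $\sigma_1\ge\sigma_2\ge\cdots>0$. Write $K=A^TA$ and $|A|=K^{1/2}$. The usual benchmark for a regularization method is the best of the TSVD solutions
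$$x_k^{tsvd}=\sum_{j\le k}\frac{u_j^Tb}{\sigma_j}v_j .$$

Following a question of Björck and Eldén [3], Jia [18] asks which solvers reach this benchmark. His main subject is LSQR, but in Section 5.4 he compares it with randomized low rank approximation. He argues that the standard randomized algorithms generally miss the benchmark, because their approximations are not accurate enough when the singular values have no gap. He also argues that Lanczos bidiagonalization is cheaper, and mentions randomized subspace iteration as a possible remedy.

The two families spend different resources. The products in LSQR must be formed one after another, while those in a randomized SVD come in a few batches that can be formed in parallel. The comparison therefore leads to the following question: *how many products with $A$ and $A^T$ are needed to match the TSVD method when only $p$ passes are allowed?*

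Fix $\alpha>1/2$ and $\mu>0$. Let $\mathcal P$ be the class of pairs $(A,x_{true})$, of all sizes, whose nonzero singular values and solution satisfy
$$(2j)^{-\alpha}\le\sigma_j\le j^{-\alpha},\qquad x_{true}=|A|^{\mu}w,\quad\|w\|\le1.\tag{1.2}$$
In the terminology of [18], these problems are mildly ill-posed for $\alpha\le1$ and moderately ill-posed for $\alpha>1$. Define the transition point
$$k_0=\eta^{-2/(2\alpha\mu+2\alpha+1)},\tag{1.3}$$
with $k_0=\infty$ if $\eta=0$. The worst-case error of the TSVD method on $\mathcal P$, truncated near $k_0$, has the order $k_0^{-\alpha\mu}$. This order is optimal even when $A$ is completely known [6].

An **$(N,p)$-algorithm** is given $m,n,b,\alpha,\mu,\eta$. In each of at most $p$ passes it submits two finite lists of vectors. It receives $Az$ for each $z$ in the first list and $A^Ty$ for each $y$ in the second. At most $N$ vectors are submitted altogether. The lists and the output $\hat x$ may be arbitrary measurable functions of random numbers and of everything received earlier. Arithmetic is exact. Put
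$$\mathcal E(N,p)=\inf_{(N,p)\text{-algorithms}}\ \sup_{\mathcal P}\ \big(\mathbb E\|\hat x-x_{true}\|^2\big)^{1/2}.$$

We write $X\lesssim Y$ if $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$. Unless stated otherwise, constants depend only on $\alpha$ and $\mu$.

**Theorem 1.1.** *For $\alpha>1/2$, $\mu>0$, $0\le\eta\le1$ and all integers $2\le p\le N$,*
$$\mathcal E(N,p)\asymp k_0^{-\alpha\mu}+(pN^{\alpha})^{-\mu}+N^{-\alpha p}.\tag{1.4}$$

It follows (Corollary 7.1) that the number of products needed to reach the order of the TSVD error in $p\ge2$ passes is of the exact order
$$N_*(p)=\max\big\{k_0^{\mu/p},\ k_0\,p^{-1/\alpha},\ k_0^{\alpha/(\alpha+1)}\big\}.\tag{1.5}$$
With fewer than $\mu$ passes, the cost is superlinear in $k_0$. Beyond that point, dividing the number of passes by $F$ multiplies the cost by $F^{1/\alpha}$, up to constants, as long as $p\le k_0^{\alpha/(\alpha+1)}$. For example, $\alpha=2$ and $\mu=4$ give the following orders.

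| passes | $2$ | $3$ | $4$ | $k_0^{1/3}$ | unlimited |
|---|---|---|---|---|---|
| products | $k_0^{2}$ | $k_0^{4/3}$ | $k_0$ | $k_0^{5/6}$ | $k_0^{2/3}$ |

The last exponent in (1.5) agrees with the classical iteration count of conjugate gradients under deterministic noise [11, Chapter 7]. Hucker and Reiß [16] prove that interpolated conjugate gradient iterates attain the optimal rate under white noise. Our concern is the dependence on $p$.

Xiang and Zou [23] use the randomized SVD for regularization. The bound of Ito and Jin [17] for its truncated version assumes a rank $k$ approximation error below $\sigma_k/2$, which forces $\sigma_{k+1}<\sigma_k/2$. The analysis of Boutsidis and Magdon-Ismail [4] also depends on a gap. Gap-free bounds for limited smoothness are known for projection methods [21] and for sketched learning algorithms [20]. The two-pass case of our Corollary 3.2 is a white noise counterpart of the estimates of Plato and Vainikko [21].

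Lower bounds on the total number of products are known for linear systems [5, 7, 10] and for low rank approximation [1]. They do not distinguish sequential from parallel products. Kacham and Woodruff [19] bound the number of adaptive rounds in low rank matrix recovery. We know of no earlier joint lower bound on passes and products for (1.1), where the algorithm can also exploit $b$.

The paper is organized as follows. Section 2 describes the randomized range finder. Sections 3 and 4 give the upper bounds for bounded and for growing $p$. Sections 5 and 6 prove that the second and third terms of (1.4) are unavoidable. Section 7 completes the proof of Theorem 1.1 and treats the discrete Picard model of [18]. Section 8 concludes.

## 2. The randomized range finder

A standard Gaussian matrix has independent $N(0,1)$ entries. We use the following facts, from [9, Theorem II.13] and [14, Propositions 10.1–10.3].

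**Proposition 2.1.** *Let $\Gamma$ be an $i\times j$ standard Gaussian matrix and $t>0$.*

*(a) Each of the inequalities $\|\Gamma\|\le\sqrt i+\sqrt j+t$ and $\sigma_{\min(i,j)}(\Gamma)\ge|\sqrt i-\sqrt j|-t$ fails with probability at most $\exp(-t^2/2)$.*

*(b) For a fixed matrix $M$, the inequality $\|M\Gamma\|\le\|M\|_F+(\sqrt j+t)\|M\|$ fails with probability at most $\exp(-t^2/2)$.*

*(c) If $j=i+a$ with $i,a\ge2$, then $\mathbb E\|\Gamma^\dagger\|_F^2=i/(a-1)$ and $\mathbb E\|\Gamma^\dagger\|\le2.72\sqrt j/a$.*

The next algorithm is the range finder of [14], written for any number of passes as in [2].

**Algorithm 1** (parameters $p\ge2$ and $k\ge1$).

1. Draw a standard Gaussian matrix with $9k$ columns.
2. Multiply it $p-1$ times, alternately by $A$ and $A^T$ and ending with $A$. Let $Q$ be an orthonormal basis of the range of the result $Y$.
3. Form $A^TQ$.

This takes $p$ passes and at most $9kp$ products. Put $P=QQ^T$ and $\widehat K=A^TPA$. Both $PA$ and $\widehat K$ are now available without further access to $A$.

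**Lemma 2.2.** *Let $\sigma_j\le j^{-\alpha}$ and $\gamma\ge c_\alpha k^{-\alpha}$, where $c_\alpha=5+(2\alpha-1)^{-1/2}$. With probability at least $1-2\exp(-k/2)$,*
$$\|(I-P)U\Sigma^{\nu}\|\le\gamma^{\nu}\qquad\text{for all real }0\le\nu\le p-1.\tag{2.1}$$

*Proof.* Put $t=p-1$. Then $Y=U\Sigma^t\Gamma$ with $\Gamma$ standard Gaussian. If $A$ has rank at most $k$, then $(I-P)U=0$ almost surely. Otherwise split $\Sigma^t=\mathrm{diag}(M_1,M_2)$ after row $k$, and split $\Gamma$ into row blocks $\Gamma_1,\Gamma_2$ in the same way.

Subtracting $Y\Gamma_1^\dagger(I,0)$ from $U\Sigma^t$ gives
$$\|(I-P)U\Sigma^t\|\le\|M_2\|+\|M_2\Gamma_2\|\,\|\Gamma_1^\dagger\|.$$
By Proposition 2.1, with the stated probability,
$$\|\Gamma_1^\dagger\|\le k^{-1/2},\qquad \|M_2\Gamma_2\|\le\|M_2\|_F+4\sqrt k\|M_2\|.$$
Moreover $\|M_2\|\le k^{-\alpha t}$ and $\|M_2\|_F^2\le k^{1-2\alpha t}/(2\alpha-1)$. Hence $\|(I-P)U\Sigma^t\|\le c_\alpha k^{-\alpha t}\le\gamma^t$.

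For a unit vector $y$ with $Py=0$ and $0<\nu<t$, Hölder's inequality gives $\|\Sigma^\nu U^Ty\|\le\|\Sigma^tU^Ty\|^{\nu/t}\le\gamma^\nu$. ∎

Since $K-\widehat K=A^T(I-P)A$, relation (2.1) implies
$$\widehat K\preceq K\preceq\widehat K+\gamma^2I,\qquad \big\|(K-\widehat K)|A|^{\nu}\big\|\le\gamma^{\nu+2}\quad(0\le\nu\le p-2).\tag{2.2}$$

## 3. The regularization of the truncated randomized SVD

Let $(\theta_j,\hat u_j,\hat v_j)$ be the singular triplets of $PA$. For a threshold $\varepsilon>0$, the truncated randomized SVD solution is
$$\hat x_\varepsilon=\sum_{\theta_j>\varepsilon}\frac{\hat u_j^Tb}{\theta_j}\hat v_j.$$
We write $\mathbb E_e$ for the expectation over the noise with $P$ fixed. The next theorem makes no assumption on the singular values or on $x_{true}$.

**Theorem 3.1.** *Let $p\ge2$, let $P$ satisfy (2.1), and let $0<\varepsilon<\tau$. Let $H$ be the orthogonal projector onto the span of the $v_j$ with $\sigma_j\ge\tau$. Then*
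$$\mathbb E_e\|\hat x_\varepsilon-x_{true}\|^2\le(T_1+T_2)^2+\Big(1+\frac{\gamma^2}{\varepsilon^2}\Big)\eta^2\sum_{\sigma_j>\varepsilon}\sigma_j^{-2},\tag{3.1}$$
*where*
$$T_1=\|(I-H)x_{true}\|,\qquad T_2=\frac{\gamma^p}{1-\varepsilon^2/\tau^2}\Big(\sum_{\sigma_j\ge\tau}\frac{(v_j^Tx_{true})^2}{\sigma_j^{2p}}\Big)^{1/2}.$$

*Proof.* Let $F=I-\sum_{\theta_j>\varepsilon}\hat v_j\hat v_j^T$. Since $\hat u_j^TA=\theta_j\hat v_j^T$ for $\theta_j>0$,
$$\mathbb E_e\|\hat x_\varepsilon-x_{true}\|^2=\|Fx_{true}\|^2+\eta^2\sum_{\theta_j>\varepsilon}\theta_j^{-2}.$$
By (2.2) and Weyl's inequalities, $\theta_j^2\le\sigma_j^2\le\theta_j^2+\gamma^2$. So $\theta_j>\varepsilon$ implies $\sigma_j>\varepsilon$ and $\theta_j^{-2}\le(1+\gamma^2/\varepsilon^2)\sigma_j^{-2}$. This gives the last term of (3.1).

For the first term we use a weighted form of the Davis–Kahan argument. The projector $F$ commutes with $\widehat K$, and $\|\widehat KF\|\le\varepsilon^2$. The matrix $X=H|A|^pF$ satisfies
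$$X=\big(H|A|^{p-2}F\big)\widehat KF+H|A|^{p-2}(K-\widehat K)F.$$
We have $\|H|A|^{p-2}F\|\le\tau^{-2}\|X\|$. Therefore (2.2) gives
$$\|X\|\le(\varepsilon^2/\tau^2)\|X\|+\gamma^p.$$
Finally,
$$Fx_{true}=F(I-H)x_{true}+X^T\sum_{\sigma_j\ge\tau}\sigma_j^{-p}(v_j^Tx_{true})v_j,$$
so $\|Fx_{true}\|\le T_1+T_2$. ∎

**Corollary 3.2.** *Assume (1.2) and (2.1) with $p\ge2$, and take $\varepsilon=\max\{\gamma,k_0^{-\alpha}\}$. Then*
$$\big(\mathbb E_e\|\hat x_\varepsilon-x_{true}\|^2\big)^{1/2}\lesssim k_0^{-\alpha\mu}+\gamma^\mu+\gamma^p.$$

*Proof.* Take $\tau=2\varepsilon$. Then $T_1\le(2\varepsilon)^\mu$. For $\tau\le\sigma\le1$, the number $\sigma^{\mu-p}$ is at most $1$ if $\mu\ge p$, and at most $\varepsilon^{\mu-p}$ otherwise. Hence $T_2\le\frac43\max\{\gamma^p,\varepsilon^\mu\}$.

At most $\varepsilon^{-1/\alpha}$ singular values exceed $\varepsilon$. The last term of (3.1) is thus at most $2\eta^2\varepsilon^{-2-1/\alpha}\le2k_0^{-2\alpha\mu}$. ∎

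## 4. A preconditioned continuation method

The sketch resolves singular values down to $\gamma$. We now use $O(2^J)$ further products, one per pass, to reach $2^{-J}\gamma$. The method combines Nyström preconditioning [12], continuation in the Tikhonov parameter [13], and extrapolation of Tikhonov solutions [15]. The extrapolated starting vectors are so accurate that each linear system needs only a constant reduction of its error. This is what avoids a logarithmic loss.

Put $q=\lceil\mu\rceil+2$, $\ell=\lceil(\mu+1)/2\rceil$ and $\lambda_j=4^{-j}\gamma^2$.

**Algorithm 2** (integer parameters $s\ge1$ and $J\ge0$; $P$ comes from Algorithm 1 with $q$ passes).

1. For $1-\ell\le j\le0$, set $z_j=(\widehat K+\lambda_jI)^{-1}A^TPb$.
2. For $j=1,\dots,J$, interpolate the points $(\lambda_i,z_i)$, $j-\ell\le i<j$, by a polynomial of degree below $\ell$, and evaluate it at $\lambda_j$. Starting from this vector, apply $s2^j$ steps of conjugate gradients to $(K+\lambda_jI)z=A^Tb$, with the preconditioner $\widehat K+\gamma^2I$. Call the result $z_j$.
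3. Output the value $\hat x$ at $\lambda=0$ of the interpolant through the last $\ell$ points.

Stage $j$ uses at most $2+2s2^j$ products. So at most $5s2^J$ products are formed after the sketch.

**Theorem 4.1.** *There is an integer $s=s(\mu)$ with the following property. Assume (1.2), assume (2.1) with $p=q$, and let $2^{-J}\gamma\ge k_0^{-\alpha}$. Then*
$$\big(\mathbb E_e\|\hat x-x_{true}\|^2\big)^{1/2}\lesssim(2^{-J}\gamma)^\mu.$$

*Proof.* Define
$$x(\lambda)=(K+\lambda I)^{-1}A^Tb,\qquad\|z\|_j^2=z^T(K+\lambda_jI)z,\qquad E_j^2=\mathbb E_e\|z_j-x(\lambda_j)\|_j^2.$$
For $\lambda\ge k_0^{-2\alpha}$, relations (1.2) and (1.3) give
$$\eta^2\,\mathrm{tr}\,K(K+\lambda I)^{-1}\le\eta^2\int_0^\infty\min\{1,u^{-2\alpha}/\lambda\}\,du\lesssim\eta^2\lambda^{-1/(2\alpha)}\le\lambda^{\mu+1}.\tag{4.1}$$
We show that
$$E_j\le C_1\lambda_j^{(\mu+1)/2},\qquad1-\ell\le j\le J,\tag{4.2}$$
for a constant $C_1$ that depends only on $\alpha$ and $\mu$.

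*Starting values.* Let $j\le0$ and $\lambda=\lambda_j\ge\gamma^2$. Then $K+\lambda I\preceq2(\widehat K+\lambda I)$. The noise-free part of $z_j-x(\lambda)$ equals
$$-(\widehat K+\lambda I)^{-1}(K-\widehat K)|A|^\mu\,\lambda(K+\lambda I)^{-1}w.$$
Since $\mu\le q-2$, relation (2.2) bounds its $\|\cdot\|_j$ norm by $\sqrt2\lambda^{-1/2}\gamma^{\mu+2}\le\sqrt2\lambda^{(\mu+1)/2}$.

In the same norm, the noise parts of $z_j$ and $x(\lambda)$ have mean squares at most
$$2\eta^2\,\mathrm{tr}\,\widehat K(\widehat K+\lambda I)^{-1}\quad\text{and}\quad\eta^2\,\mathrm{tr}\,K(K+\lambda I)^{-1}.$$
Both are $\lesssim\lambda^{\mu+1}$ by (4.1) and $\theta_i\le\sigma_i$. This proves (4.2) for $j\le0$.

*Interpolation error.* Let $t>0$, and let $\pi_t$ be the polynomial of degree below $\ell$ that interpolates $\lambda\mapsto1/(t+\lambda)$ at $\ell$ of the nodes $\lambda_i$. Then
$$1-(t+\lambda)\pi_t(\lambda)=\prod_i\frac{\lambda_i-\lambda}{\lambda_i+t}.\tag{4.3}$$
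Indeed, both sides have degree at most $\ell$, vanish at the nodes, and equal one at $\lambda=-t$.

For $j\ge1$, let $d_j$ be the error at $\lambda_j$ of the interpolant of the exact values $x(\lambda_i)$, $j-\ell\le i<j$. By (4.3),
$$d_j=(K+\lambda_jI)^{-1}\prod_{i=j-\ell}^{j-1}\Big[(\lambda_i-\lambda_j)(K+\lambda_iI)^{-1}\Big]A^Tb.$$
Its noise-free part has $\|\cdot\|_j$ norm at most
$$\sup_{t>0}\,t^{(\mu+1)/2}\Big(\frac{\lambda_{j-\ell}}{t+\lambda_{j-\ell}}\Big)^{\ell}\le\lambda_{j-\ell}^{(\mu+1)/2}.$$
Each bracket has norm at most one, so (4.1) bounds the mean square of the noise part. After enlarging $C_1$, we have $(\mathbb E_e\|d_j\|_j^2)^{1/2}\le C_1\lambda_j^{(\mu+1)/2}$.

*Induction.* For $j\ge1$, relation (2.2) gives
$$4^{-j}(\widehat K+\gamma^2I)\preceq K+\lambda_jI\preceq2(\widehat K+\gamma^2I).$$
The preconditioned condition number is therefore at most $2\cdot4^j$. By the Chebyshev bound for conjugate gradients, $s2^j$ steps multiply the $\|\cdot\|_j$ error by at most $2\exp(-s)$, for every realization of $e$.

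Let $W$ be the sum of the absolute values of the Lagrange weights in step 2. The nodes are geometric, so $W$ depends only on $\ell$. Since $\|\cdot\|_j\le\|\cdot\|_i$ for $i<j$,
$$E_j\le2\exp(-s)\Big(C_1\lambda_j^{(\mu+1)/2}+W\max_{j-\ell\le i<j}E_i\Big).$$
Choose $s$ such that $2\exp(-s)(1+W2^{\ell(\mu+1)})\le1$. Then (4.2) follows by induction.

*The output.* Let $\bar x$ be the result of step 3 applied to the exact values $x(\lambda_i)$. By (4.2) and $\|z\|\le\lambda_i^{-1/2}\|z\|_i$,
$$\mathbb E_e\|\hat x-\bar x\|^2\lesssim\lambda_J^\mu.$$
By (4.3), $\bar x=\varphi(K)A^Tb$, where
$$1-t\varphi(t)=\prod_{i=J-\ell+1}^J\frac{\lambda_i}{\lambda_i+t},\qquad0\le\varphi(t)\le\frac{\ell}{t+\lambda_J}.$$
The bias of $\bar x$ is at most $\lambda_{J-\ell+1}^{\mu/2}$. Its variance is at most $\ell^2\lambda_J^{-1}\eta^2\,\mathrm{tr}\,K(K+\lambda_JI)^{-1}\lesssim\lambda_J^\mu$. ∎

## 5. A lower bound on the number of passes

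We first show that parallel products do little to speed up the solution of a Gaussian system. Conditioning a Gaussian matrix on adaptive products is the technique of [5], and the recurrence below is related to the bidiagonal model of [22]. The additional observation is that a whole pass, however many vectors it contains, advances this recurrence by only one step.

**Theorem 5.1.** *Let $d,a,N,p$ be integers with*
$$a\ge2,\qquad1\le p\le N\le d/400,\qquad200pa\le d.$$
*Let $G$ be a $d\times(d+a)$ standard Gaussian matrix, and let $b_0$ be a fixed unit vector. Let $\hat x$ be the output of any $(N,p)$-algorithm applied to $G$ and $b_0$. With probability at least $0.85$, every solution $x$ of $Gx=b_0$ satisfies*
$$\|\hat x-x\|\ge\frac1{6\sqrt a}.$$

*Proof.* By conditioning on its random numbers, we may assume that the algorithm is deterministic. We disclose information about $G$ in steps, and write $\mathcal F$ for everything disclosed so far.

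We maintain $\mathcal F$-measurable subspaces $S\subset\mathbb R^{d+a}$ and $M\subset\mathbb R^d$ with $\dim S=\dim M+a+1$, and an $\mathcal F$-measurable vector $h\in S$. Let $P_S,P_M$ be the orthogonal projectors, and put $Z=P_MGP_S$. The following properties will hold throughout.

- **(I1)** The matrix $G-Z$ is $\mathcal F$-measurable. Given $\mathcal F$, the matrix $Z$ is a standard Gaussian map from $S$ to $M$.
- **(I2)** Every solution $x$ of $Gx=b_0$ satisfies $Zx=0$ and $h^Tx=1$.

At the start we disclose $h=G^Tb_0$ and take $S=\mathbb R^{d+a}$ and $M=b_0^\perp$. Solutions exist almost surely, so (I2) forces $h\ne0$.

There are two kinds of steps, and each lowers both dimensions by one. Each preserves (I1), because the restrictions of a standard Gaussian map to orthogonal subspaces, on either side, are independent. Primes denote the new state.

*Left step with an $\mathcal F$-measurable unit vector $y\in M$.* Disclose $g=Z^Ty$ and then $Zg$. Put
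$$M'=M\cap y^\perp,\qquad S'=S\cap g^\perp,\qquad h'=P_{S'}h.$$
A solution satisfies $g^Tx=y^TZx=0$, so $P_{S'}x=P_Sx$. Hence (I2) persists, and $\|h'\|\le\|h\|$.

*Right step with an $\mathcal F$-measurable unit vector $z\in S$.* Disclose $f=Zz$, and put
$$y=f/\|f\|,\qquad S'=S\cap z^\perp,\qquad M'=M\cap y^\perp.$$
Then disclose $g=P_{S'}Z^Ty$. Given the information before the step, $f$ and $g$ are independent standard Gaussian vectors in $M$ and $S'$. We have $Z=fz^T+yg^T+Z'$. Thus $Zx=0$ splits into
$$Z'x=0,\qquad\|f\|\,z^Tx+g^Tx=0.\tag{5.1}$$

We use right steps in two cases only. If $z\perp h$, we keep $h'=h$. If $z=h/\|h\|$, we call the step *advancing* and put
$$h'=-\frac{\|h\|}{\|f\|}\,g.$$
In both cases (5.1) shows that (I2) persists. For an advancing step, the moments of the $\chi^2$ distribution give
$$\mathbb E\big(\|h'\|^2\mid\mathcal F\big)=\frac{\dim S-1}{\dim M-2}\|h\|^2=\Big(1+\frac{a+2}{\dim M-2}\Big)\|h\|^2.\tag{5.2}$$

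*Simulation of one pass.* All vectors of the pass are $\mathcal F$-measurable at its start. We treat them as follows, skipping any zero projection.

1. For each requested $G^Ty$ in turn, make a left step with the normalized projection of $y$ on the current $M$.
2. For each requested $Gz$ in turn, make a right step with the normalized projection of $z$ on the current $S\cap h^\perp$.
3. Make one advancing step.

After the second stage, the projection on $S$ of every requested $z$ is a multiple of $h$. After the third, every requested $z$ is orthogonal to $S$ and every requested $y$ is orthogonal to $M$. By (I1), all answers are now $\mathcal F$-measurable.

There are at most $N+p\le d/200$ steps in total. Since $d\ge400$, we always have $\dim M-2\ge0.98d$ and $\dim S\ge0.99(d+a)$. The factor in (5.2) is at most $1+1/(98p)$, and it occurs at most $p$ times. No other step increases $\|h\|$. At the end, therefore,
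$$\mathbb E\|h\|^2\le1.02(d+a).$$

*The error.* The output $\hat x$ is $\mathcal F$-measurable. Given $\mathcal F$, the space $S\cap\ker Z$ is a uniformly distributed subspace of $S$ of dimension $a+1$. Let $\Pi$ be its orthogonal projector, and put $u=P_S\hat x$. Then
$$\mathbb E\|\Pi h\|^2\le\frac{1.02(a+1)}{0.99}\le2a,\qquad\mathbb E\big(\|\Pi u\|^2\mid\mathcal F\big)\le0.01\|u\|^2.$$
By Markov's inequality, with probability at least $0.85$ we have both $\|\Pi h\|^2\le20a$ and $\|\Pi u\|\le\|u\|/2$.

On this event, let $x$ be any solution and put $x_S=P_Sx$. By (I2), $\Pi x_S=x_S$ and $1=h^Tx_S\le\|\Pi h\|\|x_S\|$. Consequently
$$\|\hat x-x\|^2\ge\|u-x_S\|^2\ge\|u\|^2-\|u\|\|x_S\|+\|x_S\|^2\ge\tfrac34\|x_S\|^2\ge\frac3{80a}.\qquad∎$$

**Remark 5.1.** By Proposition 2.1, with probability bounded away from zero the matrix $G$ has condition number $O(d/a)$, $\|G^\dagger b_0\|=O(a^{-1/2})$, and the conclusion above holds. So a small fixed relative error needs a number of passes proportional to the condition number, unless the number of products is proportional to the dimension.

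**Theorem 5.2.** *For $1\le p\le N$, we have $\mathcal E(N,p)\gtrsim(pN^\alpha)^{-\mu}$.*

*Proof.* An algorithm that is given exact data can add the noise itself, so we may supply exact data. Take $d=400N$ and $a=\lfloor2N/p\rfloor$. These satisfy the hypotheses of Theorem 5.1, and $a\ge N/p$.

By rotation invariance and Proposition 2.1(c), $\mathbb E\|G^\dagger b_0\|^2=1/(a-1)\le2/a$. Proposition 2.1 and Markov's inequality show that the bounds
$$\|G\|\le3\sqrt d,\qquad\|G^\dagger\|\le30\sqrt d/a,\qquad\|G^\dagger b_0\|\le5/\sqrt a\tag{5.3}$$
fail with probabilities at most $0.01$, $0.1$ and $0.08$, respectively. Define the nonrandom numbers
$$\zeta=\frac{(2d)^{-\alpha}}{3\sqrt d},\qquad\omega=\frac{(2d)^{-\alpha}a}{90d}\gtrsim\frac1{pN^\alpha},\qquad t=\frac{\omega^\mu\sqrt a}5.$$
Choose $n'$ with $(2n')^{-\alpha}\le\omega$, and put
$$A=\zeta G\oplus\mathrm{diag}\big((2j)^{-\alpha}\big)_{j\le n'},\qquad x_{true}=\big(tG^\dagger b_0,\,0\big).$$
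The exact right-hand side $(\zeta tb_0,0)$ does not depend on $G$. A product with $A$ or $A^T$ costs one product with $G$ or $G^T$. So any $(N,p)$-algorithm for this problem yields one for $G$ and $b_0$: we keep the first $d+a$ entries of its output and divide by $t$.

We check that the problem belongs to $\mathcal P$ whenever (5.3) holds. The nonzero singular values of $\zeta G$ then lie in $[\omega,(2d)^{-\alpha}]$. For any $u>0$, each of the two blocks has at most $u^{-1/\alpha}/2$ singular values that are at least $u$. Hence $\sigma_j\le j^{-\alpha}$.

The diagonal block gives $\sigma_j\ge(2j)^{-\alpha}$ for $j\le n'$. The same holds for $j>n'$, because no nonzero singular value is below $(2n')^{-\alpha}$. Finally, $tG^\dagger b_0$ lies in the row space of $G$ and has norm at most $\omega^\mu$. This gives the source condition in (1.2).

With probability above $1/2$, both (5.3) and the conclusion of Theorem 5.1 hold. The error is then at least $t/(6\sqrt a)=\omega^\mu/30$. Averaging over $G$ gives $\mathcal E(N,p)^2\ge\frac12(\omega^\mu/30)^2$. ∎

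## 6. The saturation of algorithms with a fixed number of passes

The next theorem shows that smoothness beyond order $p$ cannot be exploited in $p$ passes. Its first step is a version of the reduction to block Krylov methods in [8], adapted to keep track of the passes and of the right-hand side.

**Theorem 6.1.** *For each $p\ge1$ there are positive constants $c,C$, depending only on $\alpha$ and $p$, with the following property. Let $N\ge C$, $n\ge CN$, $\Sigma=\mathrm{diag}(j^{-\alpha})_{j\le n}$ and $\xi\in\mathbb R^n$. Put $A=U\Sigma V^T$ and $x_{true}=V\xi$, where $U,V$ are independent Haar orthogonal matrices. Then every $(N,p)$-algorithm, even one that knows $\Sigma$ and $\xi$, satisfies*
$$\big(\mathbb E\|\hat x-x_{true}\|^2\big)^{1/2}\ge c\,\xi_*N^{-\alpha p}-T,\tag{6.1}$$
*where $\xi_*=\min_{i\le p+2}|\xi_i|$ and $T=(\sum_{i>N}\xi_i^2)^{1/2}$.*

*Proof.* As before, we may assume that $b=U\Sigma\xi$ is exact and that the algorithm is deterministic.

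*Reduction to a block Krylov space.* We maintain subspaces $\mathcal L,\mathcal R\subset\mathbb R^n$. The disclosed information $\mathcal F$ determines these subspaces, the restriction of $U^T$ to $\mathcal L$, and the restriction of $V^T$ to $\mathcal R$. Given $\mathcal F$, the matrices $U,V$ are independent and uniformly distributed subject to these restrictions. Initially $\mathcal L=\mathrm{span}\{b\}$ and $\mathcal R=\{0\}$.

By invariance of Haar measure, this description persists when we disclose the image of an $\mathcal F$-measurable vector under $U$, $U^T$, $V$ or $V^T$ and enlarge the corresponding subspace.

A pass has two stages. First we disclose $V^Tz$ and $U^Ty$ for all requested products $Az$ and $A^Ty$, one at a time, adding each $z$ to $\mathcal R$ and each $y$ to $\mathcal L$. Then we disclose the answers $U(\Sigma V^Tz)$ and $V(\Sigma U^Ty)$, and add them to $\mathcal L$ and $\mathcal R$, respectively.

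Consider a vector $z\notin\mathcal R$ in the first stage. Given $\mathcal F$, the component of $V^Tz$ orthogonal to $V^T\mathcal R$ has a uniformly distributed direction. Multiply that direction by an independent $\chi$ variable with $n-\dim\mathcal R$ degrees of freedom, and add an independent standard Gaussian vector in $V^T\mathcal R$. The result is a standard Gaussian vector $g$, independent of the past, such that
$$V^Tz\in V^T\mathcal R+\mathrm{span}\{g\}.$$
If $z\in\mathcal R$, draw $g$ independently. Treat each $y$ in the same way, and add the auxiliary variables to $\mathcal F$. After padding if necessary, we obtain independent standard Gaussian vectors $g_1,\dots,g_N$.

Define
$$\mathcal W_t=\mathrm{span}\{\Sigma^{j+1}\xi,\ \Sigma^jg_i:\ 0\le j\le t,\ 1\le i\le N\}.$$
Suppose that $U^T\mathcal L$ and $V^T\mathcal R$ lie in $\mathcal W_{t-1}$ before pass $t$, as they do for $t=1$. They still do after its first stage, and they lie in $\mathcal W_t$ after its second stage.

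At the end, $\hat x$ and the component of $x_{true}$ in $\mathcal R$ are $\mathcal F$-measurable. The other component has conditional mean zero and length $\mathrm{dist}(\xi,V^T\mathcal R)$. Therefore
$$\mathbb E\|\hat x-x_{true}\|^2\ge\mathbb E\,\mathrm{dist}(\xi,\mathcal W_p)^2.\tag{6.2}$$

*The distance.* Let $\Gamma=(g_1,\dots,g_N)$, $d=\Lambda N$ and $\varepsilon=d^{-\alpha}$, with an integer $\Lambda\ge9$ to be chosen. Every element of $\xi-\mathcal W_p$ has the form
$$y=r(\Sigma)\xi+\sum_{j=0}^p(\Sigma/\varepsilon)^j\,\Gamma c_j,$$
where $c_j\in\mathbb R^N$, $\deg r\le p+1$ and $r(0)=1$. Let $\rho\ge1$ be the sum of the absolute values of the coefficients of $r$, and put $B=\sum_j\|c_j\|$.

Inverting two fixed Vandermonde matrices gives a constant $v\in(0,1]$, depending only on $\alpha$ and $p$, such that
$$\max_{i\le p+2}|r(\sigma_i)|\ge v\rho,\qquad\max_{1\le l\le p+1}\Big\|\sum_{j=0}^pl^{-\alpha j}c_j\Big\|\ge vB.\tag{6.3}$$
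Choose $\Lambda$ with $45\alpha p/\Lambda\le v/2$, and take $C\ge(p+2)\Lambda$.

Let $\Gamma_0$ consist of the first $p+2$ rows of $\Gamma$. For $1\le l\le p+1$, let $\Gamma_l$ consist of the rows with indices $ld<i\le ld+9N$. If $C$ is large enough, Proposition 2.1(a) shows that, with probability at least $1/2$, we have $\|\Gamma_0\|\le3\sqrt N$ and all singular values of $\Gamma_1,\dots,\Gamma_{p+1}$ lie in $[\sqrt N,5\sqrt N]$. Assume this event.

On the rows of $\Gamma_l$ we have $|(\sigma_i/\varepsilon)^j-l^{-\alpha j}|\le9\alpha p/\Lambda$ for $j\le p$. Restricting $y$ to the rows of the maximizing $l$ in (6.3) gives
$$\|y\|\ge\tfrac v2\sqrt NB-\rho T.$$
Restricting $y$ to the first $p+2$ rows gives
$$\|y\|\ge v\rho\,\xi_*-3\sqrt N\varepsilon^{-p}B.$$
Multiply the second inequality by $v\varepsilon^p/6\le1$ and add it to the first. The terms in $B$ cancel, and
$$2\|y\|\ge\rho\big(v^2\xi_*\varepsilon^p/6-T\big).$$
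If the bracket is positive, $\rho\ge1$ and (6.2) give (6.1) with $c=v^2\Lambda^{-\alpha p}/(12\sqrt2)$. Otherwise the right-hand side of (6.1) is nonpositive. ∎

## 7. The optimal trade-off and a comparison with the TSVD method

*Proof of Theorem 1.1.* We begin with the lower bound. Its first term is classical, and we include the argument. Let $\eta>0$, $k=\lceil k_0\rceil$ and $A=\mathrm{diag}(j^{-\alpha})_{j\le k}$. Give $x_{true}$ the entries $\pm k^{-1/2-\alpha\mu}$, with independent uniform signs. All these problems lie in $\mathcal P$.

For $j>k/2$, the noise-free part of $b_j$ has modulus at most $2^\alpha\eta$. Any estimate therefore misses the $j$th sign with probability at least $\Phi(-2^\alpha)$, where $\Phi$ is the standard normal distribution function. Summing over these $j$ gives $\mathcal E(N,p)\gtrsim k_0^{-\alpha\mu}$.

The second term is Theorem 5.2. If $p\ge\mu$, it dominates the third, since
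$$N^{-\alpha(p-\mu)}\le2^{-\alpha(p-\mu)}\lesssim p^{-\mu}.$$
For each of the finitely many $p<\mu$, apply Theorem 6.1 with $\xi_i=(p+2)^{-1/2-\alpha\mu}$ for $i\le p+2$ and $\xi_i=0$ otherwise. These problems lie in $\mathcal P$, and $T=0$. If $N<C$, we increase $N$ to $\lceil C\rceil$, which changes only the constant. This gives $\mathcal E(N,p)\gtrsim N^{-\alpha p}$.

For the upper bound, we project the output on the unit ball, which contains $x_{true}$. This cannot increase the error, and it bounds the error by $2$. A failure of (2.1) then adds at most $8\exp(-k/2)$ to the mean square error. Whenever a sketch is used below, $k\gtrsim N$, so this contribution is
$$\lesssim N^{-2(\alpha+1)\mu}\le(pN^\alpha)^{-2\mu}.$$
Put $p_1=\max\{18q,10s\}$, with $q$ and $s$ from Section 4.

Suppose that $p\le p_1$, and take $k=\lfloor N/(9p)\rfloor$. If $k=0$, then $N$ is bounded and the output zero suffices. Otherwise use Algorithm 1 and Corollary 3.2 with $\gamma=c_\alpha k^{-\alpha}$. Since $p$ is bounded, this gives the upper bound in (1.4).

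Suppose that $p>p_1$. Take $k=\lfloor N/(18q)\rfloor\ge1$ and $\gamma=\max\{c_\alpha k^{-\alpha},k_0^{-\alpha}\}$. Run Algorithm 2 with the largest $J\ge0$ such that
$$5s2^J\le p/2,\qquad2^{-J}\gamma\ge k_0^{-\alpha}.$$
This uses at most $q+p/2\le p$ passes and $9kq+p/2\le N$ products. By maximality of $J$,
$$2^{-J}\gamma\le\max\{20s\gamma/p,\ 2k_0^{-\alpha}\}\lesssim(pN^\alpha)^{-1}+k_0^{-\alpha}.$$
Theorem 4.1 completes the proof. ∎

**Corollary 7.1.** *Let $0<\eta\le1$ and $N,p\ge2$, and define $N_*(p)$ by (1.5). If $N\ge N_*(p)$, then $\mathcal E(N,p)\lesssim k_0^{-\alpha\mu}$. Conversely, $\mathcal E(N,p)\le C_0k_0^{-\alpha\mu}$ implies $N\ge cN_*(p)$, where $c>0$ depends only on $\alpha,\mu,C_0$.*

*Proof.* Empty passes can be omitted, so $\mathcal E(N,p)=\mathcal E(N,p')$ with $p'=\min\{p,N\}$.

Let $N\ge N_*(p)$. Then $p'N^\alpha\ge k_0^\alpha$, which bounds the second term of (1.4). If $p'=p$, the third term is at most $k_0^{-\alpha\mu}$. If $p'=N\ge\mu$, it is dominated by the second. If $p'=N<\mu$, then $k_0$ is bounded and the claim is trivial.

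Conversely, (1.4) gives $p'N^\alpha\gtrsim k_0^\alpha$ and $N^{\alpha p}\ge N^{\alpha p'}\gtrsim k_0^{\alpha\mu}$, with constants that also depend on $C_0$. These yield the three entries of (1.5). ∎

We turn to the model used in [18], in which $A$ is $n\times n$ and
$$\sigma_j=j^{-\alpha},\qquad|u_j^TAx_{true}|=\sigma_j^{1+\beta},\qquad1\le j\le n.\tag{7.1}$$
Define its smoothness by $\mu=\beta-1/(2\alpha)$, and assume $\mu>0$. This is the condition for $\|x_{true}\|$ to stay bounded as $n$ grows. Relation (1.3) now reads $k_0^{-\alpha(1+\beta)}=\eta$, so $k_0$ is the index at which the data coefficients meet the noise. Let
$$R^2=\min_j\mathbb E\|x_j^{tsvd}-x_{true}\|^2.$$

**Theorem 7.2.** *Assume (7.1) with $\alpha>1/2$, $\mu>0$, $0<\eta\le1$ and $n>k_0$. Fix $p\ge2$. Let $\hat x_\varepsilon$ be computed from Algorithm 1 with $\varepsilon=\sigma_{\lfloor k_0\rfloor+1}$. The constants below may depend on $\alpha,\beta,p$.*

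*(i) If $p>\mu$ and $k\ge k_0$, then with probability at least $1-2\exp(-k/2)$,*
$$\mathbb E_e\|\hat x_\varepsilon-x_{true}\|^2\le\big(1+C(k_0/k)^\alpha\big)R^2.$$

*(ii) If $p<\mu$ and $k\ge k_0^{\mu/p}$, then $\mathbb E_e\|\hat x_\varepsilon-x_{true}\|^2\le CR^2$ with the same probability.*

*(iii) If $p<\mu$, $N\ge1$, and an $(N,p)$-algorithm has mean square error at most $C_0R^2$ on all problems (7.1) of size $n$, then $N\ge c\min\{n,k_0^{\mu/p}\}$. Here $c>0$ also depends on $C_0$.*

*Proof.* Put $\kappa=\lfloor k_0\rfloor$. Including index $j$ in the TSVD solution replaces $\sigma_j^{2\beta}$ by $\eta^2\sigma_j^{-2}$ in its mean square error. Hence
$$R^2=\sum_{j>\kappa}\sigma_j^{2\beta}+\eta^2\sum_{j\le\kappa}\sigma_j^{-2}\asymp k_0^{-2\alpha\mu}.$$

We apply Theorem 3.1 with $\gamma=c_\alpha k^{-\alpha}$ and $\tau=(1+\delta)\varepsilon$. Take $\delta=(k_0/k)^\alpha$ in (i) and $\delta=1$ in (ii). In both cases $\gamma/\varepsilon\lesssim\delta\le1$. The last term of (3.1) therefore exceeds the TSVD variance by at most $C\delta^2R^2$.

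The number of indices $j\le\kappa$ with $\sigma_j<\tau$ is at most
$$(\kappa+1)\big(1-(1+\delta)^{-1/\alpha}\big)\le\delta(\kappa+1)/\alpha.$$
Each contributes at most $(2\varepsilon)^{2\beta}$ to $T_1^2$. Thus
$$T_1^2\le\sum_{j>\kappa}\sigma_j^{2\beta}+C\delta R^2.$$
Since $1-\varepsilon^2/\tau^2\ge\delta/2$, we also have
$$T_2\le\frac{2\gamma^p}{\delta}\Big(\sum_{j\le\kappa}j^{2\alpha(p-\mu)-1}\Big)^{1/2}.$$

In (i), the sum is $\lesssim k_0^{2\alpha(p-\mu)}$, so $T_2\lesssim\delta^{p-1}R\le\delta R$. In (ii), the sum is bounded, so $T_2\lesssim\gamma^p\lesssim R$. Inserting these bounds in (3.1) proves (i) and (ii).

For (iii), use Theorem 6.1 with $\xi_j=\sigma_j^\beta$. Then $T\lesssim N^{-\alpha\mu}$, and $\mu>p$. So there is a constant integer $N_0$ such that the root mean square error is $\gtrsim N^{-\alpha p}$ whenever $N_0\le N\le n/C$. Regard the given algorithm as an $(N_0N,p)$-algorithm. Then either $N_0N>n/C$, or $(N_0N)^{-\alpha p}\lesssim C_0^{1/2}k_0^{-\alpha\mu}$. ∎

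**Remark 7.1.** The standard randomized SVD has $p=2$. For $\mu<2$, a sketch of size proportional to $k_0$ brings it within any prescribed factor greater than one of the best TSVD error, with the probability stated above. This includes mildly ill-posed problems, and it holds although $\sigma_{j+1}/\sigma_j\to1$. For $\mu>2$, no two-pass algorithm with $O(k_0)$ products stays within a constant factor as $k_0$ and $n/k_0$ grow. So the failure predicted in [18, Section 5.4] does occur, but in this model its cause is the smoothness of the solution. The absence of a gap is no obstacle.

## 8. Conclusions

We have determined, up to constants, the least worst-case error attainable with $N$ products in $p\ge2$ passes for moderately and mildly ill-posed problems with white noise and a Hölder source condition. The truncated randomized SVD is order optimal among all algorithms for each fixed number of passes. For $\mu>1$, exactly $\lceil\mu\rceil$ passes are needed to reach the order of the TSVD error with $O(k_0)$ products; Theorem 6.1 excludes $p=1$ as well. Further passes reduce the number of products at the rate $p^{-1/\alpha}$, until it reaches $k_0^{\alpha/(\alpha+1)}$.

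Several restrictions remain. We count only products with $A$ and $A^T$, in exact arithmetic, and the algorithms use $\alpha$, $\mu$ and $\eta$. The constants have not been optimized. The lower bound of Section 5 concerns the class (1.2), not the single spectrum (7.1). We have not determined the optimal error for one pass with noisy data, or the borderline case $p=\mu$ of Theorem 7.2.
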